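\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{property}{Property}

\newcommand{\lpr}{\underline{P}}
\newcommand{\upr}{\overline{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rt}{\mathrm{root}}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\nxt}{next}

\begin{document}

\title[How Many Strategies Must Local Backward Induction Retain?]{How Many Strategies Must Local Backward Induction Retain under a Coherent Lower Prevision?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{backward induction; decision tree; lower prevision; credal set; consequentialism; regret; lower bound; maximin}

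\begin{abstract}
Normal form backward induction is exact for maximality and E-admissibility, but it keeps a list of strategies at every node, and these lists can be very long. We determine what is lost by shortening them. We consider all methods that are local, in the sense that the list at a node depends on the credal set only through its conditional at that node. For trees with $\ell$ leaves and rewards in $[0,1]$, and for credal sets whose members agree on all log-odds to within $\eps\le1$, the least worst-case regret attainable with lists of length $k$ has order
$\min\{1,\eps\sqrt{1+\ln\ell/\ln\ln(16k)}\}$.
Moreover, for every $\eps>0$ there is a $c>0$ such that, on suitable large trees, any local method with lists of length $\exp(\ell^c)$ can be made to return only strategies that win with upper probability at most $0.01$, although some strategy wins with lower probability at least $0.99$. For $k=1$, the optimal order is attained by $\Gamma$-maximin, and by no other Hurwicz criterion.
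\end{abstract}

\maketitle

\section{Introduction}

A subject who maximizes expected utility can solve a decision tree by keeping one strategy at each node. To select that strategy, she needs only her probabilities conditional on reaching the node. If her beliefs are described by a coherent lower prevision, or equivalently by a set of probabilities, she may have to keep many strategies.

Huntley and Troffaes \cite{HT}, building on Kikuti et al.\ \cite{KCC} and De Cooman and Troffaes \cite{CT}, study a form of backward induction that passes a list of strategies from each node to its parent. They prove that it yields the normal form solution for maximality and E-admissibility, and that it need not do so for interval dominance and $\Gamma$-maximin. They close by noting that the lists may become too long unless the tree or the imprecision is small, and that approximation may then be required.

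In this paper, we ask how much approximation can achieve. We allow any rule for shortening the lists, and we ask only that the final list contain one strategy of small regret. We keep one feature that all four criteria of \cite{HT} share: the list at a node depends on the subject's beliefs only through her lower prevision conditional on reaching that node. We call such methods \emph{local}.

Our main contribution is the trade-off between list length and regret for local methods, up to absolute constants. Suppose that the tree has $\ell$ leaves, that rewards lie in $[0,1]$, and that the subject's probabilities agree on all log-odds to within $\eps\le1$. The exact methods of \cite{HT} then have regret at most $\eps/2$, whatever the size of the tree. With lists of length $k$, the best guarantee that a local method can give has order
\begin{equation*}
 \min\Bigg\{1,\ \eps\sqrt{1+\frac{\ln\ell}{\ln\ln(16k)}}\Bigg\}.
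\end{equation*}
So, list length helps only through a double logarithm. In fact, for any fixed $\eps>0$, even a regret of $0.99$ cannot be guaranteed without lists of length exponential in a power of $\ell$.

Qualitatively, the conflict between decisiveness, consequentialism and dynamic consistency is well known \cite{Hammond,Seidenfeld88,Seidenfeld04,GH,HTsubtree}. It can be avoided by restricting the credal set, as Epstein and Schneider do \cite{ES}, or by giving up consequentialism, as Hanany and Klibanoff do \cite{HK}. These works concern exact consistency. The closest quantitative work that we know is that of Iancu et al.\ \cite{IPS}, who study how tightly a given coherent risk measure can be approximated by a nested one. Yan\c{c} \cite{Yanc} gives a sharp one-step bound on the loss from acting on one set of priors instead of another. Nakharutai et al.\ \cite{NDT} propose rules that return at most $k$ options in non-sequential problems. We know of no earlier bound that applies to all local rules and all list lengths.

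The lower bound rests on a family of credal sets in which conditioning erases useful information at every node, while the total imprecision stays equal to that of a single stage. The upper bound borrows two ideas. One is the accumulation of relative entropy used in composition theorems for differential privacy \cite{DRV}, in particular for mechanisms of bounded range \cite{DR,CR}. The other is the division of a tree into heavy paths \cite{ST}.

Section~\ref{sec:setting} fixes notation. Section~\ref{sec:local} defines local backward induction, gives a small example, and states the two main theorems. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:upper} gives methods that match them. Section~\ref{sec:tradeoff} combines the bounds, and Section~\ref{sec:conclusion} concludes. Some inequalities for precise probabilities are collected in the Appendix.

\section{Decision Trees and Credal Sets}
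\label{sec:setting}

\subsection{Notation}

We work in the setting of \cite{HT}. The possibility space $\Omega$ is finite, and a \emph{credal set} $\M$ is a non-empty closed convex set of strictly positive probability mass functions on $\Omega$. For a gamble $X$ and a non-empty event $A$,
\begin{equation*}
 \lpr(X|A)=\min_{p\in\M}E_p(X|A),\qquad \upr(X|A)=\max_{p\in\M}E_p(X|A).
\end{equation*}
The conditional credal set $\M|A=\{p(\cdot|A)\colon p\in\M\}$ carries the same information as $\lpr(\cdot|A)$, and determines $\M|B$ for every non-empty $B\subseteq A$. The indicator of $A$ is $I_A$.

A \emph{decision tree} is a finite rooted tree of decision nodes, chance nodes and leaves. Every leaf has a reward, which in this paper lies in $[0,1]$. Every node $x$ has a non-empty event $\ev(x)$, which records what has been observed on the way to $x$, and $\ev(\rt)=\Omega$. The children of a decision node inherit its event. The events of the children of a chance node partition its event. We say that the descendants of $x$ lie \emph{below} $x$.

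A \emph{strategy at $x$}, or normal form decision, is obtained from the subtree at $x$ by keeping one arc at each decision node that is reached. A strategy $\sigma$ at $x$ determines a gamble $X_\sigma$ on $\ev(x)$. If the node $y$ occurs in $\sigma$, then $\sigma|_y$ is the induced strategy at $y$.

\subsection{Imprecision and Regret}

\begin{definition}
The \emph{imprecision} of a credal set $\M$ is
\begin{equation*}
 \Delta(\M)=\max_{p,q\in\M}\ \max_{\omega,\omega'\in\Omega}\ \ln\frac{p(\omega)q(\omega')}{p(\omega')q(\omega)}.
\end{equation*}
\end{definition}

This is the diameter of $\M$ in Hilbert's projective metric \cite{Birkhoff}, which Chan and Darwiche \cite{CD} use to measure belief change. It suits sequential problems because conditioning cannot increase it. If $\Delta(\M)\le\eps$, then summing over states gives
\begin{equation}\label{eq:odds}
 p(A)q(B)\le e^{\eps}p(B)q(A)
\end{equation}
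for all $p,q\in\M$ and all events $A$ and $B$. In particular, $p(A)\le e^\eps q(A)$. Inequality~\eqref{eq:odds} is linear in $p$ and in $q$, so for a convex hull it need only be checked on the generators.

\begin{definition}
The \emph{regret} of a strategy $\sigma$ at the root is
\begin{equation*}
 \reg(\sigma)=\max_\tau\upr(X_\tau-X_\sigma),
\end{equation*}
where $\tau$ ranges over all strategies at the root.
\end{definition}

\begin{proposition}\label{prop:exact}
If $\Delta(\M)\le\eps$, then every strategy that is optimal in the normal form under interval dominance has regret at most $\eps/2$. This includes all maximal and all E-admissible strategies.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:kl} and Pinsker's inequality, $\upr(X)-\lpr(X)\le\eps/4$ whenever $0\le X\le1$. If $\sigma$ is optimal under interval dominance, then $\lpr(X_\tau)\le\upr(X_\sigma)$ for every $\tau$. Hence $\upr(X_\tau-X_\sigma)\le\upr(X_\tau)-\lpr(X_\sigma)\le\eps/2$.
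\end{proof}

\section{Local Backward Induction}
\label{sec:local}

\subsection{Schemes and Budgets}

Fix a decision tree. A \emph{local scheme} assigns to every credal set $\M$ and every node $x$ a non-empty set $L_x(\M)$ of strategies at $x$, called the \emph{list} at $x$, subject to two properties.

\begin{property}[Recursion]\label{prop:recursion}
If $\sigma\in L_x(\M)$, then $\sigma|_y\in L_y(\M)$ for every child $y$ of $x$ that occurs in $\sigma$.
\end{property}

In other words, a discarded substrategy never returns. The strategies at $x$ that can be assembled from the lists of its children are the \emph{candidates} at $x$.

\begin{property}[Locality]\label{prop:locality}
If $\M|\ev(x)=\M'|\ev(x)$, then $L_x(\M)=L_x(\M')$.
\end{property}

This is a weak form of consequentialism. The scheme may be designed for the given tree, may consult rewards in other branches, and may use unlimited computation.

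A scheme has \emph{budget} $k$ if all its lists have at most $k$ elements.

The backward induction operator of \cite{HT} is a local scheme for each of the four criteria studied there. We also obtain local schemes from the Hurwicz criterion, from minimax regret, from the budgeted rules of \cite{NDT}, and from maximizing expectation under the centroid or the maximum entropy element of $\M|\ev(x)$. Throughout, ties are broken by a fixed ordering of the strategies. In contrast, selecting one $p\in\M$ at the root, and conditioning that $p$ everywhere, is not in general local.

The budget can also be read as an amount of communication. Suppose that every node receives a message of $b$ bits from its parent. Using this message and its conditional credal set, it sends messages to its children, and it returns a strategy assembled from their answers. The strategies that a node returns for the $2^b$ possible messages form the lists of a local scheme with budget $2^b$. So, our lower bounds also apply to methods that pass a short summary of the context down the tree.

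\subsection{Example}
\label{sec:example}

Two coins are tossed. The subject sees the first, and then bets on the second. Let $\M^+$ be the convex hull of the rows of Table~\ref{tab:example}. Let $\M^-$ be obtained from $\M^+$ by exchanging the faces of the second coin. Both sets have imprecision $\ln4$.

\begin{table}[h]
\begin{center}
\begin{tabular}{c|cccc}
 & $++$ & $+-$ & $-+$ & $--$\\ \hline
 $p_1$ & $4/9$ & $2/9$ & $2/9$ & $1/9$\\
 $p_2$ & $2/9$ & $1/9$ & $4/9$ & $2/9$\\
 $p_3$ & $1/6$ & $2/6$ & $2/6$ & $1/6$\\
 $p_4$ & $2/6$ & $1/6$ & $1/6$ & $2/6$
\end{tabular}
\end{center}
\caption{Generators of $\M^+$.}
\label{tab:example}
\end{table}

The probability that the second coin shows $+$ ranges over $[1/2,2/3]$ under $\M^+$, and over $[1/3,1/2]$ under $\M^-$. The two models therefore favour opposite bets. Yet, given either outcome of the first coin, both yield the interval $[1/3,2/3]$. A local scheme with budget one must bet in the same way under both.

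The resulting loss is only of the order of the imprecision. Independent repetition would increase the loss, but it would also increase the imprecision. In Section~\ref{sec:lower}, we nest the example so that the loss grows and the imprecision does not.

\subsection{Main Theorems}

The best regret that local schemes can guarantee is
\begin{equation*}
 R(\eps,\ell,k)=\sup_T\ \inf_L\ \sup_{\M\colon\Delta(\M)\le\eps}\ \min_{\sigma\in L_\rt(\M)}\reg(\sigma).
\end{equation*}
Here, $T$ ranges over trees with at most $\ell$ leaves, on any finite possibility space, and $L$ ranges over local schemes for $T$ with budget $k$.

\begin{theorem}[Trade-off theorem]\label{thm:tradeoff}
Let $0<\eps\le1$, $\ell\ge4$ and $k\ge1$, and put $\lambda=1+\ln\ell/\ln\ln(16k)$. Then
\begin{equation*}
 \tfrac{1}{210}\min\{1,\eps\sqrt\lambda\}\le R(\eps,\ell,k)\le\min\{1,2\eps\sqrt\lambda\}.
\end{equation*}
\end{theorem}

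The next theorem shows that nearly the whole range of rewards can be lost, under every member of the credal set at once.

\begin{theorem}[Failure theorem]\label{thm:failure}
For all $\eps>0$ and $0<\delta<1/2$, there is a $c>0$ such that, for every sufficiently large $\ell$, some tree with at most $\ell$ leaves and rewards in $\{0,1\}$ has the following property. For every local scheme with budget at most $\exp(\ell^c)$, there are a credal set $\M$ with $\Delta(\M)\le\eps$ and a strategy $\tau$ such that
\begin{equation*}
 \lpr(X_\tau)\ge1-\delta,\qquad\text{but}\qquad\upr(X_\sigma)\le\delta\quad\text{for all }\sigma\in L_\rt(\M).
\end{equation*}
\end{theorem}

\section{Lower Bounds for All Local Schemes}
\label{sec:lower}

Fix $\eps>0$ and positive integers $N$ and $d$. For the rest of the paper, $\gamma=\tanh(\eps/4)$.

\subsection{The Credal Sets}

There are $d$ rounds. In each round, an $N$-sided die is rolled and a coin is tossed. An outcome $a=(j,s)\in\{1,\dots,N\}\times\{\pm1\}$ of one round is a \emph{letter}, and $\Omega$ consists of all words of $d$ letters. A \emph{history} is a word of fewer than $d$ letters. We write $u\preceq v$ if $u$ is a prefix of $v$, and $u\prec v$ if it is a proper prefix. The event that the state begins with $u$ is $[u]$.

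A \emph{pattern} $\theta$ assigns a vector $\theta_u\in\{\pm1\}^N$ to every history $u$. For $\eta\in\{\pm1\}^N$ and $a=(j,s)$, let
\begin{equation*}
 g(\eta,a)=\eps s\eta_j/4.
\end{equation*}
Let $p^\theta$ be the mass function under which, after history $u$, the next letter is $a$ with probability
\begin{equation}\label{eq:step}
 \frac{e^{g(\theta_u,a)}}{2N\cosh(\eps/4)}.
\end{equation}
So, the die is fair, and if it shows $j$ then the coin shows $\theta_{u,j}$ with probability $(1+\gamma)/2$.

For every history $v$ and every $\eta\in\{\pm1\}^N$, define a gamble $h_{v,\eta}$ as follows. Given $\omega\in\Omega$, let $w$ be the longest common prefix of $v$ and $\omega$, and let $b$ be the letter that follows $w$ in $\omega$. Put
\begin{equation*}
 h_{v,\eta}(\omega)=
 \begin{cases}
  g(\eta,b)-g(\theta_w,b)&\text{if }w=v,\\
  g(\theta_w,a)-g(\theta_w,b)&\text{if }wa\preceq v\text{ for a letter }a.
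 \end{cases}
\end{equation*}
Note that $|h_{v,\eta}|\le\eps/2$. Let $p_{v,\eta}$ be the mass function proportional to $p^\theta\exp(h_{v,\eta})$, and let $\M^\theta$ be the convex hull of all the $p_{v,\eta}$. Taking $v$ empty and $\eta=\theta_v$ shows that $p^\theta\in\M^\theta$. The set $\M^+$ of Section~\ref{sec:example} is the case where $N=1$, $d=2$, $\eps=\ln4$, and all signs are positive.

Both lemmas below use the same identity. Let $u\preceq v$, and for $\omega\in[u]$ let $b=b(\omega)$ be the letter that follows $u$. Then, on $[u]$,
\begin{equation}\label{eq:cancel}
 g(\theta_u,b)+h_{v,\eta}=
 \begin{cases}
  g(\eta,b)&\text{if }u=v,\\
  g(\theta_u,a)+I_{[ua]}h_{v,\eta}&\text{if }ua\preceq v.
 \end{cases}
\end{equation}
The first case is the definition of $h_{v,\eta}$. The second is the definition if $b\ne a$, and is trivial if $b=a$.

\begin{lemma}\label{lem:diameter}
For every pattern $\theta$, it holds that $\Delta(\M^\theta)\le\eps$.
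\end{lemma}

\begin{proof}
Let $h=h_{v,\eta}$ and $h'=h_{v',\eta'}$. It suffices to show that the values of $h-h'$ lie in an interval of length $\eps$. Let $u$ be the longest common prefix of $v$ and $v'$. Outside $[u]$, we have $h=h'$. So, it suffices to find a constant $C$ with $|C|\le\eps/2$ such that $|h-h'-C|\le\eps/2$ on $[u]$. Up to symmetry there are three cases, and in each we apply~\eqref{eq:cancel}.

If $v=v'=u$, take $C=0$. Then $h-h'=g(\eta,b)-g(\eta',b)$, and $|g|=\eps/4$.

If $ua\preceq v$ and $ua'\preceq v'$ with $a\ne a'$, take $C=g(\theta_u,a)-g(\theta_u,a')$. Then
\begin{equation*}
 h-h'-C=I_{[ua]}h-I_{[ua']}h',
\end{equation*}
and the two terms have disjoint supports.

If $v=u$ and $ua'\preceq v'$, take $C=g(\eta,a')-g(\theta_u,a')$. Then
\begin{equation*}
 h-h'-C=\big(g(\eta,b)-g(\eta,a')\big)-I_{[ua']}h'.
\end{equation*}
The first term vanishes on $[ua']$, the second vanishes elsewhere, and each is at most $\eps/2$ in absolute value.
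\end{proof}

The next lemma says that the signs $\theta_u$, which govern the round after $u$, leave no trace in the credal set conditional on $u$.

\begin{lemma}\label{lem:hidden}
For every history $u$, the set $\M^\theta|[u]$ depends on $\theta$ only through the vectors $\theta_w$ with $u\prec w$.
\end{lemma}

\begin{proof}
The set $\M^\theta|[u]$ is the convex hull of the mass functions $p_{v,\eta}(\cdot|[u])$. If $u\not\preceq v$, then $h_{v,\eta}$ is constant on $[u]$. Also, $h_{u,\theta_u}$ vanishes on $[u]$. So, in this case,
\begin{equation*}
 p_{v,\eta}(\cdot|[u])=p^\theta(\cdot|[u])=p_{u,\theta_u}(\cdot|[u]),
\end{equation*}
and we need only consider the generators with $u\preceq v$.

On $[u]$, the mass function $p^\theta$ is proportional to $e^{g(\theta_u,b)}\pi$, where $\pi(\omega)$ is the product of the factors~\eqref{eq:step} for the letters after $b$. The function $\pi$ involves only the $\theta_w$ with $u\prec w$. By~\eqref{eq:cancel}, $p_{v,\eta}(\cdot|[u])$ is proportional to
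\begin{equation*}
 \pi\exp(g(\eta,b))\quad\text{if }u=v,\qquad\qquad
 \pi\exp(I_{[ua]}h_{v,\eta})\quad\text{if }ua\preceq v,
\end{equation*}
because the constant $g(\theta_u,a)$ disappears on normalization. Finally, on $[ua]$, the gamble $h_{v,\eta}$ involves only the $\theta_w$ with $ua\preceq w$.
\end{proof}

\subsection{The Betting Tree}

In each round, a chance node reveals the die, the subject bets on a face of the coin at a decision node, and a chance node reveals the coin. Her reward is $1$ if she wins at least $m$ of her $d$ bets, and is $0$ otherwise. This tree $T_{N,d,m}$ has $(4N)^d$ leaves, and does not depend on $\theta$.

The nodes at which the die is rolled are \emph{round nodes}. A round node $x$ has a history $u(x)$, with $\ev(x)=[u(x)]$. Several round nodes can share a history, since they can differ in the earlier bets. A strategy $\sigma$ at a round node has a vector $\beta(\sigma)\in\{\pm1\}^N$ of opening bets, one for each face of the die.

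Let $F(z)$ be the probability of at least $m$ successes in $d$ independent trials with success probability $(1+z)/2$. The strategy $\tau^\theta$, which bets on $\theta_{u,j}$ after history $u$ and face $j$, satisfies
\begin{equation}\label{eq:informed}
 E_{p^\theta}(X_{\tau^\theta})=F(\gamma).
\end{equation}
We now show that a local scheme does little better than guessing.

\begin{proposition}\label{prop:guess}
Let $N\ge2$. For every local scheme for $T_{N,d,m}$ with budget $k$, there is a pattern $\theta$ such that every $\sigma\in L_\rt(\M^\theta)$ satisfies
\begin{equation*}
 E_{p^\theta}(X_\sigma)\le F(0)+\gamma\sqrt{\frac{2d\ln(23k)}{N}}.
\end{equation*}
\end{proposition}

\begin{proof}
Draw all signs in $\theta$ independently and uniformly, and write $\mathbb{E}$ for expectation over $\theta$.

We first bound the correlation between bets and signs. We must allow for the fact that an early bet can steer the subject towards subtrees in which the scheme happened to guess well. Fix $t\in\{0,\dots,d-1\}$. For a round node $x$ whose history has length $t$, put
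\begin{equation*}
 V^t_x=\max_{\sigma\in L_x(\M^\theta)}\left(\frac{\beta(\sigma)\cdot\theta_{u(x)}}{N}\right)^2.
\end{equation*}
For a round node $x$ with a shorter history, put
\begin{equation*}
 V^t_x=\frac1N\sum_{j=1}^N\ \max_{y\in S(x,j)}V^t_y,
\end{equation*}
where $S(x,j)$ is the set of four round nodes that can come next when the die at $x$ shows $j$. By Lemma~\ref{lem:hidden} and Property~\ref{prop:locality}, $L_x(\M^\theta)$ depends only on the $\theta_w$ with $u(x)\prec w$. Therefore $V^t_x$ depends only on the $\theta_w$ with $u(x)\preceq w$.

Let $\mu_i=N^{i+1}/4$, $b_0=\ln(\sqrt2k)/\mu_0$, and $b_{i+1}=b_i+(\ln4)/\mu_i$. We claim that
\begin{equation}\label{eq:mgf}
 \mathbb{E}\exp(\mu_iV^t_x)\le\exp(\mu_ib_i)\qquad\text{if $u(x)$ has length $t-i$.}
\end{equation}
For $i=0$, condition on the list at $x$, which is independent of $\theta_{u(x)}$. For each of its at most $k$ members, $\beta(\sigma)\cdot\theta_{u(x)}$ is a sum of $N$ independent fair signs. Bounding the maximum of the exponentials by their sum, Lemma~\ref{lem:square} gives $\mathbb{E}\exp(\mu_0V^t_x)\le\sqrt2k$. For the step from $i$ to $i+1$, the $N$ maxima in the definition of $V^t_x$ depend on disjoint sets of signs, and so are independent. Hence
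\begin{equation*}
 \mathbb{E}\exp(\mu_{i+1}V^t_x)=\prod_{j=1}^N\mathbb{E}\max_{y\in S(x,j)}\exp(\mu_iV^t_y)\le\big(4e^{\mu_ib_i}\big)^N=e^{\mu_{i+1}b_{i+1}}.
\end{equation*}
This proves~\eqref{eq:mgf}. By Jensen's inequality, and because $N\ge2$,
\begin{equation*}
 \mathbb{E}V^t_\rt\le b_t\le\frac4N\big(\ln(\sqrt2k)+2\ln4\big)\le\frac{4\ln(23k)}{N}.
\end{equation*}
So, we can fix a pattern $\theta$ for which
\begin{equation}\label{eq:pattern}
 \sum_{t=0}^{d-1}V^t_\rt\le\frac{4d\ln(23k)}{N}.
\end{equation}

Now take any $\sigma\in L_\rt(\M^\theta)$, and draw the state from $p^\theta$. Let $x_t$ be the round node that $\sigma$ reaches after $t$ rounds, and let
\begin{equation*}
 c_t=\beta(\sigma|_{x_t})\cdot\theta_{u(x_t)}/N.
\end{equation*}
By Property~\ref{prop:recursion}, $c_t^2\le V^t_{x_t}$. Because the die is fair, $E_{p^\theta}(V^t_{x_{i+1}}|x_i)\le V^t_{x_i}$ for $i<t$. Therefore
\begin{equation}\label{eq:correlation}
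 E_{p^\theta}(c_t^2)\le V^t_\rt.
\end{equation}

Let $W_t$ be $1$ if the bet in round $t$ is won, and $-1$ otherwise. Then $E_{p^\theta}(W_{t+1}|x_t)=\gamma c_t$. Since $x_t$ determines $W_1,\dots,W_t$,
\begin{equation*}
 E_{p^\theta}(W_{t+1}|W_1,\dots,W_t)=\gamma E_{p^\theta}(c_t|W_1,\dots,W_t).
\end{equation*}
By concavity of the logarithm, a sign with mean $z$ has relative entropy at most $\ln(1+z^2)\le z^2$ with respect to a fair sign. Let $P$ be the law of $(W_1,\dots,W_d)$, and let $U$ be uniform on $\{\pm1\}^d$. The chain rule, Jensen's inequality, \eqref{eq:correlation} and~\eqref{eq:pattern} give
\begin{equation*}
 \KL(P\|U)\le\gamma^2\sum_{t=0}^{d-1}E_{p^\theta}(c_t^2)\le\frac{4\gamma^2d\ln(23k)}{N}.
\end{equation*}
The reward is a function of $(W_1,\dots,W_d)$ whose expectation under $U$ is $F(0)$. The result follows from Pinsker's inequality.
\end{proof}

The proof uses the budget only at round nodes. If we insert a decision node with a single arc before each round node, it also covers methods that shorten their lists only at decision nodes, as in \cite{KCC}.

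\begin{corollary}\label{cor:lower}
Let $\gamma^2d\le1$ and $N=\lceil200\ln(23k)\rceil$. There is an $m$ such that, for every local scheme for $T_{N,d,m}$ with budget $k$, there is a credal set of imprecision at most $\eps$ under which every strategy in the list at the root has regret at least $\gamma\sqrt d/10$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:binomial}, we can choose $m$ with $F(\gamma)-F(0)\ge\gamma\sqrt d/5$. The last term in Proposition~\ref{prop:guess} is at most $\gamma\sqrt d/10$. Now use~\eqref{eq:informed}, Lemma~\ref{lem:diameter}, and $p^\theta\in\M^\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:failure}]
Put
\begin{equation*}
 \delta'=\delta e^{-\eps}/2,\qquad d=\lceil8\gamma^{-2}\ln(1/\delta')\rceil,\qquad m=(1/2+\gamma/4)d,\qquad c=1/(2d).
\end{equation*}
By Hoeffding's inequality, both $F(0)$ and $1-F(\gamma)$ are at most $\exp(-\gamma^2d/8)\le\delta'$. Take $N=\lfloor\ell^{1/d}/4\rfloor$, so that $T_{N,d,m}$ has at most $\ell$ leaves. For large $\ell$ and all $k\le\exp(\ell^c)$, the last term in Proposition~\ref{prop:guess} is at most $\delta'$.

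Let $\theta$ be the pattern given by that proposition. Under $p^\theta$, every strategy in the list at the root yields reward $1$ with probability at most $2\delta'$, and $\tau^\theta$ yields reward $0$ with probability at most $\delta'$. By Lemma~\ref{lem:diameter} and~\eqref{eq:odds}, under any other member of $\M^\theta$ these probabilities grow by a factor of at most $e^\eps$.
\end{proof}

\section{Schemes that Attain the Bound}
\label{sec:upper}

In this section, $\Delta(\M)\le\eps\le1$.

\subsection{Checkpoints}

To bound regret, we compare the output of a scheme with an arbitrary strategy $\tau$ at the root. We need only look at the nodes where the scheme may discard a strategy that imitates $\tau$.

A set of \emph{checkpoints} for $\tau$ is a set of nodes of $\tau$ that includes the root and all leaves of $\tau$. For a checkpoint $x$ that is not a leaf, let $\nxt(x)$ be the set of first checkpoints strictly below $x$, one on each path. Their events partition $\ev(x)$. A \emph{step} leads from $x$ to a member of $\nxt(x)$. A \emph{pricing} selects, for each such $x$, one of two options:
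\begin{itemize}
 \item every step from $x$ costs $1/8$, or
 \item one step from $x$ is free, and all others cost $3/4$.
\end{itemize}

\begin{lemma}\label{lem:checkpoints}
Suppose that every checkpoint $x$ is given a strategy $\sigma_x$ at $x$, such that, whenever $x$ is not a leaf,
\begin{equation}\label{eq:checkpoint}
 \lpr(X_{\sigma_x}|\ev(x))\ge\lpr\Bigg(\sum_{y\in\nxt(x)}I_{\ev(y)}X_{\sigma_y}\Bigg|\ev(x)\Bigg).
\end{equation}
If, under some pricing, every path from the root to a leaf of $\tau$ costs at most $K$, then
\begin{equation*}
 \upr(X_\tau-X_{\sigma_\rt})\le\upr(X_\tau)-\lpr(X_{\sigma_\rt})\le\eps\sqrt{K/2}.
\end{equation*}
\end{lemma}

\begin{proof}
The first inequality is immediate. Let $q_x\in\M$ attain the minimum on the right of~\eqref{eq:checkpoint}, and put $Q_x(y)=q_x(\ev(y)|\ev(x))$ for $y\in\nxt(x)$. With $v(x)=\lpr(X_{\sigma_x}|\ev(x))$,
\begin{equation*}
 v(x)\ge\sum_{y}Q_x(y)E_{q_x}(X_{\sigma_y}|\ev(y))\ge\sum_yQ_x(y)v(y).
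\end{equation*}
The transition probabilities $Q_x$ define a law $Q$ on the leaves of $\tau$. At a leaf, $v$ equals the reward. So, $v(\rt)$ is at least the expected reward under $Q$.

For any $p\in\M$, the transition probabilities $P_x(y)=p(\ev(y)|\ev(x))$ define a law $P$ on the same leaves, with expected reward $E_p(X_\tau)$. By~\eqref{eq:odds}, the values of $\ln(Q_x/P_x)$ lie in an interval of length $\eps$. By Lemma~\ref{lem:kl}, $\KL(P_x\|Q_x)$ is at most $\eps^2$ times the expected cost, under $P_x$, of the step from $x$. The chain rule gives $\KL(P\|Q)\le\eps^2K$, and Pinsker's inequality gives $E_p(X_\tau)-v(\rt)\le\eps\sqrt{K/2}$.
\end{proof}

\subsection{$\Gamma$-maximin}

The \emph{$\Gamma$-maximin scheme} keeps, at each node $x$, one candidate $\sigma$ that maximizes $\lpr(X_\sigma|\ev(x))$. It is local, and has budget one.

\begin{proposition}\label{prop:maximin}
On a tree with at most $\ell$ leaves, the $\Gamma$-maximin scheme has regret at most $\eps\sqrt{(3/8)\log_2\ell}$. If every path contains at most $D$ chance nodes, its regret is also at most $\eps\sqrt D/4$.
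\end{proposition}

\begin{proof}
Given $\tau$, take all its nodes as checkpoints, and let $\sigma_x$ be the strategy kept at $x$. The gamble on the right of~\eqref{eq:checkpoint} belongs to a candidate at $x$, so~\eqref{eq:checkpoint} holds.

There is only one step from a decision node, and we make it free. At a chance node, make the step to a child with the most leaves below it free. Every other step at least halves the number of leaves below the current node, so we can take $K=(3/4)\log_2\ell$. Alternatively, let every step from a chance node cost $1/8$, and take $K=D/8$. Now apply Lemma~\ref{lem:checkpoints}.
\end{proof}

\subsection{Larger Budgets}

A larger budget allows us to postpone comparisons, so that fewer of them contribute to the regret.

Fix an integer $B\ge2$. The \emph{rank} of a node is $\lfloor\log_Bn\rfloor$, where $n$ is the number of leaves in its subtree. A \emph{block} is a maximal connected set of nodes of equal rank, and its \emph{top} is its node nearest to the root. A node is a \emph{junction} if the number of its children in its own block is not one. The \emph{type} of a strategy $\sigma$ at $x$ is the set of junctions of the block of $x$ that lie strictly below $x$ and occur in $\sigma$.

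The \emph{block scheme} forms its lists as follows.
\begin{itemize}
 \item At a top, it keeps one candidate of greatest conditional lower prevision.
 \item At any other node, it keeps all candidates of non-empty type. Among the candidates of empty type, if there are any, it keeps one of greatest conditional lower prevision.
\end{itemize}
This scheme is local, and returns a single strategy at the root.

\begin{proposition}\label{prop:budget}
The block scheme has budget $4^B$.
\end{proposition}

\begin{proof}
Consider a block of rank $r$. Its nodes with no child in the block have disjoint subtrees, each with at least $B^r$ leaves, whereas the subtree at its top has fewer than $B^{r+1}$ leaves. So, there are fewer than $B$ such nodes. As the block is a tree, there are fewer still with two or more children in the block. Hence the block has fewer than $2B$ junctions, and it suffices to show that the strategies in one list have distinct types.

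We use induction from the leaves. Let $\sigma$ and $\sigma'$ be members of the list at $x$ with the same type. If $x$ is a top, or if the type is empty, then $\sigma=\sigma'$ by construction. Otherwise, the same children of $x$ occur in both strategies. This is trivial at a chance node, and at a decision node any member of the type identifies the chosen child. Let $y$ be such a child. If $y$ is a top, then its list has one element. If not, then $y$ is in the block of $x$, and $\sigma|_y$ and $\sigma'|_y$ have the same type. In either case $\sigma|_y=\sigma'|_y$, and so $\sigma=\sigma'$.
\end{proof}

\begin{proposition}\label{prop:block}
On a tree with at most $\ell$ leaves, the block scheme has regret at most $\eps\sqrt{(1+\log_B\ell)/2}$.
\end{proposition}

\begin{proof}
Given $\tau$, take as checkpoints those nodes $x$ of $\tau$ that are tops, or for which $\tau|_x$ has empty type. At a top, let $\sigma_x$ be the only member of the list. At any other checkpoint, let $\sigma_x$ be the member of empty type. We show by induction from the leaves that $\sigma_x$ exists and satisfies~\eqref{eq:checkpoint}. At a leaf, there is nothing to prove.

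Let $x$ be a checkpoint that is not a leaf. Let $\rho$ be the strategy at $x$ that follows $\tau$ until it reaches some $y\in\nxt(x)$, and then follows $\sigma_y$. Let $z$ be a node of $\rho$ that lies strictly above a member of $\nxt(x)$. We claim that $\rho|_z$ and $\tau|_z$ have the same type. They contain the same nodes down to and including $\nxt(x)$, so consider any $y\in\nxt(x)$ below $z$. If $y$ is outside the block of $z$, then so are all nodes below $y$. If $y$ is inside that block, then it is not a top, and so $\tau|_y$ and $\sigma_y$ both have empty type. This proves the claim.

If $z\ne x$, then $z$ is not a checkpoint. So, $z$ is not a top and $\rho|_z$ has non-empty type, which means that $\rho|_z$ is kept provided it is a candidate. Working upwards from $\nxt(x)$, we find that every such $\rho|_z$ is kept, and hence that $\rho$ is a candidate at $x$. If $x$ is not a top, then $\rho$ has empty type, by the claim. In both cases $\sigma_x$ exists, and its conditional lower prevision is at least that of $\rho$. This is~\eqref{eq:checkpoint}.

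It remains to choose a pricing. Let all steps from tops and junctions cost $1/8$. Any other checkpoint $x$ has exactly one child in its block, and $\tau|_x$ has empty type. So, all children of $x$ that occur in $\tau$ are checkpoints. If $x$ is a decision node, make its only step free. If $x$ is a chance node, make the step to the child in its block free.

Consider the steps of one path that start in one block. At most one of them costs $3/4$, because such a step leaves the block. One starts at the top. At most one starts at a junction other than the top, because such a checkpoint $x$ has $\tau|_x$ of empty type, so that no junction of the block follows it in $\tau$. These steps therefore cost at most $3/4+1/8+1/8=1$ in total. Ranks do not increase along a path, so a path meets at most $1+\log_B\ell$ blocks. Apply Lemma~\ref{lem:checkpoints} with $K=1+\log_B\ell$.
\end{proof}

\subsection{Hurwicz Criteria}

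Not every natural scheme of budget one satisfies a bound like that of Proposition~\ref{prop:maximin}. For $0\le\alpha\le1$, the \emph{Hurwicz scheme} keeps one candidate that maximizes
\begin{equation*}
 \alpha\upr(X_\sigma|\ev(x))+(1-\alpha)\lpr(X_\sigma|\ev(x)).
\end{equation*}
The case $\alpha=0$ is $\Gamma$-maximin.

\begin{proposition}\label{prop:hurwicz}
Let $\alpha>0$, and let $d\le5/(\alpha\gamma)$ be a positive integer. There are a tree with fewer than $3\cdot2^d$ leaves and a credal set of imprecision at most $\eps$ for which the Hurwicz scheme has regret at least $\alpha\gamma d/10$.
\end{proposition}

\begin{proof}
Let $p$ be uniform on $\Omega=\{\pm1\}^d$. For a word $v$ of fewer than $d$ signs, let $S_v$ equal the sign that follows $v$ on $[v]$, and zero elsewhere. Let $\M$ be the convex hull of $p$ and all $p(1+\gamma S_v)$. Since $(1+\gamma)/(1-\gamma)=e^{\eps/2}$, we have $\Delta(\M)\le\eps$.

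Put $r_t=3/4-(d-t)\alpha\gamma/10$, so that $1/4\le r_t\le3/4$ for $0\le t\le d$. After seeing a word $v$ of length $t<d$, the subject either stops and receives the gamble $r_t+S_v/4$, or observes the next sign and continues. If she never stops, she receives $r_d=3/4$. The tree has $2(2^d-1)+2^d$ leaves.

The set $\M|[v]$ is generated by $p(\cdot|[v])$ and by the mass functions $p(\cdot|[v])(1+\gamma S_w)$ with $v\preceq w$. Under $p(\cdot|[v])$, these $S_w$ are orthogonal and have mean zero. So, stopping at $v$ has Hurwicz value $r_t+\alpha\gamma/4$. If $t=d-1$, continuing has value $r_{t+1}$. If $t<d-1$ and the scheme stops at both following decision nodes, then continuing yields $r_{t+1}+(S_{v+}+S_{v-})/4$, which has value $r_{t+1}+\alpha\gamma/8$. Since $r_{t+1}-r_t<\alpha\gamma/8$, induction shows that the scheme stops everywhere. Under $p$, it obtains $r_0$ in expectation, whereas never stopping yields $r_0+\alpha\gamma d/10$.
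\end{proof}

So, for fixed $\alpha>0$, the worst-case regret is at least of order $\min\{1,\eps\ln\ell\}$. For instance, with $\eps=1/\ln\ell$ it stays bounded away from zero as $\ell$ grows, while the regret of $\Gamma$-maximin tends to zero.

\section{The Trade-off Between Budget and Regret}
\label{sec:tradeoff}

We now combine the bounds. We use that $\gamma\ge\eps/5$ for $\eps\le1$, and that $\gamma^2\lfloor\gamma^{-2}\rfloor\ge1/2$.

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
Put $\kappa=\ln\ln(16k)$, so that $\kappa\ge1$.

We start with the upper bound. Regret never exceeds $1$. If $k<16$, then $\kappa<2$, so $\ln\ell\le2\lambda$, and Proposition~\ref{prop:maximin} gives regret at most $2\eps\sqrt\lambda$. If $k\ge16$, take $B=\lfloor\log_4k\rfloor\ge2$. Then $\ln(16k)\le(B+3)\ln4\le B^3$, so $\kappa\le3\ln B$ and $1+\log_B\ell\le3\lambda$. The bound follows from Propositions~\ref{prop:budget} and~\ref{prop:block}.

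For the lower bound, let $N=\lceil200\ln(23k)\rceil$ and $d_0=\lfloor\ln\ell/\ln(4N)\rfloor$. Since $4N\le1000\ln(16k)$, we have $\ln(4N)\le8\kappa$, and hence $\lambda\le8d_0+9$.

If $d_0=0$, use the tree $T_{1,1,1}$, which has four leaves, with the credal set $\M^\theta$. Either face of the coin has upper probability $(1+\gamma)/2$, so both strategies have regret $\gamma\ge\eps\sqrt\lambda/15$.

If $d_0\ge1$, then $\lambda\le17d_0$. Apply Corollary~\ref{cor:lower} with $d=\min\{d_0,\lfloor\gamma^{-2}\rfloor\}$. The tree has at most $\ell$ leaves, and so
\begin{equation*}
 R(\eps,\ell,k)\ge\frac{\gamma\sqrt d}{10}\ge\min\Bigg\{\frac{\eps\sqrt\lambda}{50\sqrt{17}},\ \frac{1}{10\sqrt2}\Bigg\}\ge\frac{\min\{1,\eps\sqrt\lambda\}}{210}.\qedhere
\end{equation*}
\end{proof}

Solving for $k$ gives the list length needed for a prescribed regret.

\begin{corollary}
Let $0<\eps\le r<1/210$ and $\ell\ge4$. The least budget $k$ with $R(\eps,\ell,k)\le r$ satisfies
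\begin{equation*}
 \tfrac1{16}\exp\Big(\ell^{(\eps/(210r))^2}\Big)\le k\le4^{\lceil\ell^{(\eps/r)^2}\rceil}.
\end{equation*}
\end{corollary}

\begin{proof}
If $R(\eps,\ell,k)\le r$, then Theorem~\ref{thm:tradeoff} gives $\lambda\le(210r/\eps)^2$, which implies the lower bound. For the upper bound, apply Propositions~\ref{prop:budget} and~\ref{prop:block} with $B=\lceil\ell^{(\eps/r)^2}\rceil$.
\end{proof}

If we restrict the depth of the tree instead of its size, then no finite budget improves on $\Gamma$-maximin by more than a constant factor.

\begin{corollary}
Let $0<\eps\le1$ and $D\ge2$. Consider all trees with at most $D$ chance nodes on each path, and all credal sets of imprecision at most $\eps$. For every $k$, the best regret that local schemes with budget $k$ can guarantee lies between $\min\{1,\eps\sqrt D\}/100$ and $\min\{1,\eps\sqrt D/4\}$.
\end{corollary}

\begin{proof}
Use Proposition~\ref{prop:maximin}, and Corollary~\ref{cor:lower} with $d=\min\{\lfloor D/2\rfloor,\lfloor\gamma^{-2}\rfloor\}$, noting that $\lfloor D/2\rfloor\ge D/3$.
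\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The exact methods of \cite{HT} keep regret at the level of the imprecision, however large the tree. We have shown that no local method can give such a guarantee, or even a very weak one, without lists of length exponential in a power of the size of the tree. This holds for every fixed positive amount of imprecision. Among local methods that keep one strategy, $\Gamma$-maximin has the best possible order of regret, even though it fails the conditions for exact backward induction.

Locality is essential for the lower bounds. A subject who selects one $p\in\M$ at the root, and uses it at every node, keeps a single strategy and ends with an E-admissible one. By Proposition~\ref{prop:exact}, her regret is at most $\eps/2$. Our results show that her performance cannot be matched by rules that see only the conditional lower previsions, even with the help of short messages from the parent nodes. The bounds count strategies, or bits passed along an arc. They do not bound running time, since a long list may have a short description.

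The bounds concern the worst case over credal sets. Models with more structure, such as the rectangular ones of \cite{ES}, can behave much better. Also, small imprecision in our sense is a strong assumption. This makes the lower bounds stronger, but it limits the upper bounds, which say little about contamination models with many states. Finally, we have not determined the best constants in Theorem~\ref{thm:tradeoff}.

\begin{thebibliography}{99}

\bibitem{Birkhoff}
G.~Birkhoff, \emph{Extensions of Jentzsch's theorem}, Transactions of the American Mathematical Society \textbf{85} (1957), 219--227.

\bibitem{CR}
M.~Cesar and R.~Rogers, \emph{Bounding, concentrating, and truncating: Unifying privacy loss composition for data analytics}, arXiv:2004.07223, 2020.

\bibitem{CD}
H.~Chan and A.~Darwiche, \emph{A distance measure for bounding probabilistic belief change}, International Journal of Approximate Reasoning \textbf{38} (2005), 149--174.

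\bibitem{Cover}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, second edition, Wiley, 2006.

\bibitem{CT}
G.~de Cooman and M.~C.~M. Troffaes, \emph{Dynamic programming for deterministic discrete-time systems with uncertain gain}, International Journal of Approximate Reasoning \textbf{39} (2005), 257--278.

\bibitem{DR}
D.~Durfee and R.~Rogers, \emph{Practical differentially private top-$k$ selection with pay-what-you-get composition}, Advances in Neural Information Processing Systems 32, 2019.

\bibitem{DRV}
C.~Dwork, G.~N. Rothblum, and S.~Vadhan, \emph{Boosting and differential privacy}, 51st IEEE Symposium on Foundations of Computer Science, 2010, pp.~51--60.

\bibitem{ES}
L.~G. Epstein and M.~Schneider, \emph{Recursive multiple-priors}, Journal of Economic Theory \textbf{113} (2003), 1--31.

\bibitem{GH}
P.~D. Gr\"unwald and J.~Y. Halpern, \emph{Making decisions using sets of probabilities: Updating, time consistency, and calibration}, Journal of Artificial Intelligence Research \textbf{42} (2011), 393--426.

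\bibitem{Hammond}
P.~J. Hammond, \emph{Consequentialist foundations for expected utility}, Theory and Decision \textbf{25} (1988), 25--78.

\bibitem{HK}
E.~Hanany and P.~Klibanoff, \emph{Updating preferences with multiple priors}, Theoretical Economics \textbf{2} (2007), 261--298.

\bibitem{Hoeffding}
W.~Hoeffding, \emph{Probability inequalities for sums of bounded random variables}, Journal of the American Statistical Association \textbf{58} (1963), 13--30.

\bibitem{HT}
N.~Huntley and M.~C.~M. Troffaes, \emph{Normal form backward induction for decision trees with coherent lower previsions}, Annals of Operations Research \textbf{195} (2012), 111--134; arXiv:1104.0191.

\bibitem{HTsubtree}
N.~Huntley and M.~C.~M. Troffaes, \emph{Subtree perfectness, backward induction, and normal-extensive form equivalence for single agent sequential decision making under arbitrary choice functions}, arXiv:1109.3607, 2011.

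\bibitem{IPS}
D.~A. Iancu, M.~Petrik, and D.~Subramanian, \emph{Tight approximations of dynamic risk measures}, Mathematics of Operations Research \textbf{40} (2015), 655--682.

\bibitem{KCC}
D.~Kikuti, F.~G. Cozman, and C.~P. de Campos, \emph{Partially ordered preferences in decision trees: Computing strategies with imprecision in probabilities}, IJCAI-05 Multidisciplinary Workshop on Advances in Preference Handling, 2005.

\bibitem{NDT}
N.~Nakharutai, S.~Destercke, and M.~C.~M. Troffaes, \emph{Regret-based budgeted decision rules under severe uncertainty}, arXiv:2403.02960, 2024.

\bibitem{Seidenfeld88}
T.~Seidenfeld, \emph{Decision theory without `independence' or without `ordering': What is the difference?}, Economics and Philosophy \textbf{4} (1988), 267--290.

\bibitem{Seidenfeld04}
T.~Seidenfeld, \emph{A contrast between two decision rules for use with (convex) sets of probabilities: $\Gamma$-maximin versus E-admissibility}, Synthese \textbf{140} (2004), 69--88.

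\bibitem{ST}
D.~D. Sleator and R.~E. Tarjan, \emph{A data structure for dynamic trees}, Journal of Computer and System Sciences \textbf{26} (1983), 362--391.

\bibitem{Yanc}
H.~Yan\c{c}, \emph{The price of relearning: Ambiguity provenance in dynamic decisions}, arXiv:2608.16255, 2026.

\end{thebibliography}

\appendix
\numberwithin{lemma}{section}

\section{Results for Precise Probabilities}

The relative entropy of mass functions $P$ and $Q$ is $\KL(P\|Q)=E_P(\ln(P/Q))$. We use four standard facts, the first two from \cite{Cover} and the others from \cite{Hoeffding}.
\begin{itemize}
 \item \emph{The chain rule.} The relative entropy of two laws of a sequence is the expected sum, under the first law, of the relative entropies of their successive conditional laws.
 \item \emph{Pinsker's inequality.} If $0\le X\le1$, then $|E_P(X)-E_Q(X)|\le\sqrt{\KL(P\|Q)/2}$.
 \item \emph{Hoeffding's lemma.} If the values of $h$ lie in an interval of length $\eps$, then $\ln E(e^h)-E(h)\le\eps^2/8$.
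 \item \emph{Hoeffding's inequality.} For $z>0$, the number of successes in $d$ independent trials exceeds its mean by $zd$ or more with probability at most $\exp(-2z^2d)$, and likewise for falling short of it.
\end{itemize}
The following lemmas are routine, and we prove them for completeness.

\begin{lemma}\label{lem:kl}
Let $P$ and $Q$ be strictly positive mass functions such that the values of $\ln(Q/P)$ lie in an interval of length $\eps$. Then $\KL(P\|Q)\le\eps^2/8$. If $\eps\le1$, then also $\KL(P\|Q)\le\frac34\eps^2(1-P(y))$ for every point $y$.
\end{lemma}

\begin{proof}
Let $h=\ln(Q/P)-\ln(Q(y)/P(y))$. Then $\KL(P\|Q)=\ln E_P(e^h)-E_P(h)$, and the first bound is Hoeffding's lemma. For the second, note that $h(y)=0$ and $|h|\le\eps\le1$. Since $\ln z\le z-1$,
\begin{equation*}
 \KL(P\|Q)\le E_P(e^h-1-h)\le(e-2)E_P(h^2)\le\tfrac34\eps^2(1-P(y)).\qedhere
\end{equation*}
\end{proof}

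\begin{lemma}\label{lem:square}
If $S$ is a sum of $N$ independent fair signs, then $E\exp(S^2/(4N))\le\sqrt2$.
\end{lemma}

\begin{proof}
Let $Z$ be standard normal and independent of $S$. Using $\cosh z\le\exp(z^2/2)$,
\begin{equation*}
 E\exp\big(S^2/(4N)\big)=E\exp\big(ZS/\sqrt{2N}\big)\le E\exp(Z^2/4)=\sqrt2.\qedhere
\end{equation*}
\end{proof}

\begin{lemma}\label{lem:binomial}
Let $P_z$ be the law of $d$ independent signs with mean $z$, and let $0<\gamma<1$ satisfy $\gamma^2d\le1$. There is an $m$ such that the event $A$ of at least $m$ positive signs has $P_\gamma(A)-P_0(A)\ge\gamma\sqrt d/5$.
\end{lemma}

\begin{proof}
The ratio $P_\gamma/P_0$ increases with the number of positive signs. So, the indicator of an event of the stated form maximizes $E_{P_\gamma}(X)-E_{P_0}(X)$ over all $X$ with $0\le X\le1$. It therefore suffices to find one suitable $X$.

Let $S$ be the sum of the signs, let $a=1/\sqrt d$, and take $X=(1+\sin(aS))/2$. By symmetry, $E_{P_0}(\sin(aS))=0$. Further,
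\begin{equation*}
 E_{P_\gamma}(e^{iaS})=(\cos a+i\gamma\sin a)^d.
\end{equation*}
The modulus of this number is at least $(1-a^2/2)^d\ge1/2$. Its argument is $\varphi=d\arctan(\gamma\tan a)$. By concavity of $\arctan$ and convexity of $\tan$,
\begin{equation*}
 \gamma\sqrt d\le\varphi\le\gamma\sqrt d\,\tan1<\pi/2.
\end{equation*}
Hence $E_{P_\gamma}(X)-E_{P_0}(X)\ge\frac14\sin(\gamma\sqrt d)\ge\frac14(\sin1)\gamma\sqrt d\ge\gamma\sqrt d/5$.
\end{proof}

\end{document}
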